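# Observers and detectability of labeled weighted automata over noncommutative monoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a labeled weighted automaton, each observable event reveals a label and the weight accumulated so far. Zhang proved that over $(\mathbb Q^k,+)$ an observer is computable and detectability is decidable, and asked about other monoids. We determine exactly when observers are computable for two large classes of monoids.

Let $M$ be a finitely generated submonoid of a group, and let $G$ be the group it generates. Suppose that either $G$ is virtually nilpotent and the weights lie in $M$, or $G$ is a matrix group over a field and the weights lie in $M\times\mathbb N$, the second factor being a clock. We prove that observers are computable if and only if $G$ is virtually abelian. The same condition characterizes the decidability of weak periodic detectability, of weak detectability along infinite observations, and of current-state opacity.

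The main step is that it is undecidable whether a rational subset of the discrete Heisenberg group is the whole group, and whether a regular language over two letters realizes every Parikh matrix. Consequently, weak periodic detectability is undecidable for a single double integrator observed through time, velocity and position, although strong and strong periodic detectability remain decidable there.

## 1 Introduction

### 1.1 Background and motivation

Detectability asks whether the outputs of a partially observed system determine its current state [2]. Zhang [1] studied it for finite automata whose transitions carry weights in a monoid. The accumulated weight models a measured quantity, such as elapsed time or position. A central tool in [1] is the *observer*, a finite automaton that records which state estimates can follow which.

The observer is defined in [1] for arbitrary monoids, but it is computed only for $(\mathbb Q^k,+)$, and other monoids are left as an open direction. This restriction matters, because the effects of physical actions rarely commute.

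**Example 1 (double integrator).** A point mass starts at rest on a line. Action $x$ lets one time unit pass, and action $y$ increases the velocity by one. Suppose a word over $\{x,y\}$ contains $a$ letters $x$, and its $b$ letters $y$ occur at times $\theta_1,\dots,\theta_b$. Put $c=\theta_1+\dots+\theta_b$. After this word the time is $a$, the velocity is $b$, and the position is $ab-c$. Measuring these quantities therefore amounts to observing the matrix
$$\begin{pmatrix}1&a&c\\0&1&b\\0&0&1\end{pmatrix},\tag{1}$$
and concatenating words multiplies their matrices.

Without the position sensor the weights lie in $\mathbb N^2$, and [1] computes an observer. We show that with the position sensor no algorithm can do so.

### 1.2 Literature review

For finite automata, the weak notions of detectability are verified with an observer [2] and the strong notions with a detector [3]. Both constructions were extended to $(\mathbb Q^k,+)$ in [1]. Computable observers also underlie later work on real-time automata [4, 5]. Weak detectability is undecidable for labeled Petri nets [6] and labeled timed automata [1]. Those models have guards on unbounded storage or on clocks. In the present model a weight never disables a transition.

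Our problem leads to *rational subsets* of monoids. Their inclusion problem is decidable in virtually abelian groups [7] and in the groups $BS(1,q)$ [8]. It is undecidable in $\{0,1\}^*\times\mathbb N$, by Ibarra [9] and Lisovik [10]. Together with a theorem of Okniński and Salwa [11], the latter result handles every finitely generated monoid of invertible matrices with a clock, except when the generated group is virtually nilpotent. That remaining case is our main subject.

The basic example is the Heisenberg group $\mathbb H$ of integer matrices (1). In $\mathbb H$, the knapsack problem is decidable [12], and Bodart [13] proved that membership in rational subsets is decidable. Hilbert's tenth problem has been encoded in large direct powers of $\mathbb H$ [12, 14] and in systems of equations over $\mathbb H$ [15]. In both settings many coordinates are available to hold the unknowns.

Bazhenova [16] proved that the rational subsets of a finitely generated nilpotent group form a Boolean algebra only if the group is virtually abelian. This does not imply undecidability: in $BS(1,q)$ they do not form one either, yet inclusion is decidable [8]. To our knowledge, the inclusion, equality and universality problems for rational subsets of $\mathbb H$ had not been settled.

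### 1.3 Contributions of the paper

We write SD and SPD for strong and strong periodic detectability, WD and WPD for their weak counterparts, and CSO for current-state opacity. The four detectability notions are those of [1]. As defined there, WD holds vacuously whenever an unobservable cycle is reachable. We therefore also consider $\omega$-WD, in which the witnessing observation must be infinite. Our undecidability results concern WPD, $\omega$-WD and CSO, and not WD.

1. Over a finitely generated submonoid of a group, each of WPD, $\omega$-WD and CSO is decidable exactly when inclusion of rational subsets is decidable (Theorem 1).
2. Universality of rational subsets is undecidable in $\mathbb H$ and in the monoid $\mathbb H^+$ of Example 1 (Theorem 3). This is the main technical result.
3. Over $\mathbb H^+$, the properties WPD, $\omega$-WD and CSO are undecidable and observers are not computable, whereas SD, SPD and WD are decidable (Theorem 4).
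4. For finitely generated submonoids of virtually nilpotent groups, and for finitely generated monoids of invertible matrices with a clock, observers are computable exactly when the generated group is virtually abelian. The same holds for the decidability of WPD, $\omega$-WD and CSO (Theorem 5).

## 2 Preliminaries

### 2.1 Notation

The set $\mathbb N$ contains $0$, and $[i,j]$ denotes an interval of integers. Sums of subsets of $\mathbb Z$ or $\mathbb Z^2$ are Minkowski sums. A group is *virtually* abelian (nilpotent) if it has an abelian (nilpotent) subgroup of finite index.

We write the matrix (1) as $(a,b,c)$, so that
$$(a,b,c)(a',b',c')=(a+a',\,b+b',\,c+c'+ab').$$
Put $x=(1,0,0)$, $y=(0,1,0)$ and $z=(0,0,1)$. Then $(a,b,c)=z^cy^bx^a$. Let $\Psi:\{x,y\}^*\to\mathbb H$ be the evaluation map. The matrix $\Psi(w)$ is the *Parikh matrix* of $w$ [17], and the image of $\Psi$ is
$$\mathbb H^+=\{(a,b,c)\in\mathbb N^3: c\le ab\}.$$

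### 2.2 Hilbert's tenth problem

**Lemma 1 ([18]).** *It is undecidable whether a finite system of linear equations with integer coefficients and equations $\xi\eta=\zeta$ between unknowns has a solution in $\mathbb N$.*

### 2.3 Rational subsets

Throughout, $W$ is a fixed finitely generated submonoid of a group. Its elements are given as words in its generators. A subset of $W$ is *rational* if it is the set of values of a regular language over the generators, and it is given by a finite automaton.

**Lemma 2 (cf. [7]).** *In a finitely generated virtually abelian group, emptiness of Boolean combinations of rational subsets is decidable.*

*Proof.* Let $t_1,\dots,t_e$ represent the right cosets of a finite-index subgroup $\mathbb Z^r$. For each generator $s$ write $t_is=n(i,s)t_j$ with $n(i,s)\in\mathbb Z^r$. Storing the coset in the state of an automaton for $R$ shows that each set $\{n\in\mathbb Z^r:nt_i\in R\}$ is effectively rational. By Parikh's theorem it is effectively definable in Presburger arithmetic. ∎

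**Lemma 3 ([13, Theorem 3.9]).** *Given $g\in\mathbb H$ and a rational set $R\subseteq\mathbb H$, it is decidable whether $g\in R$.*

**Lemma 4 ([9, 10]).** *Equality of rational subsets of $\{0,1\}^*\times\mathbb N$ is undecidable.*

**Lemma 5 ([11]).** *A finitely generated subsemigroup of $GL_n(F)$, with $F$ a field, either contains a free subsemigroup of rank two or generates a virtually nilpotent group.*

### 2.4 Labeled weighted automata over monoids

A *labeled weighted automaton* $\mathcal A$ over $W$ has a finite state set $Q$, a nonempty set $Q_0\subseteq Q$ of initial states, and finitely many transitions. Each transition has a weight in $W$ and an event. Each event has a label in $\Sigma\cup\{\epsilon\}$, where $\Sigma$ is a finite alphabet. Transitions labeled $\epsilon$ are *unobservable*, and the others are *observable*. As in [1], initial weights are taken to be $1$.

The *weight* of a finite path is the ordered product of the weights of its transitions. The *observation* of a path from $Q_0$ lists one pair $(\sigma,t)$ for each observable transition. Here $\sigma$ is its label, and $t$ is the weight of the path up to and including that transition.

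## 3 Main results

### 3.1 The definitions of current-state estimate and observer

The *current-state estimate* $\mathcal M(\gamma)$ consists of the end states of those finite paths from $Q_0$ that have observation $\gamma$ and in which all transitions after the last observable one have weight $1$. For $\gamma=\epsilon$, all transitions must have weight $1$. Put $X_0=\mathcal M(\epsilon)$.

Consider the paths from $p$ to $q$ that consist of unobservable transitions, then one transition labeled $\sigma$, then unobservable transitions of weight $1$. Their weights form an effectively rational set $R(p,\sigma,q)$. Define
$$\delta(X,\sigma,g)=\{q: g\in R(p,\sigma,q)\text{ for some }p\in X\}.$$
Let $X_n$ be the estimate after the first $n$ terms of an observation $(\sigma_1,t_1)(\sigma_2,t_2)\cdots$, and put $t_0=1$. Since $W$ lies in a group, cutting paths after their observable transitions gives
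$$X_n=\delta(X_{n-1},\sigma_n,t_{n-1}^{-1}t_n).$$

**Definition 1 ([1]).** An *observer* is a finite automaton whose states are the nonempty sets reachable from $X_0$ under $\delta$. Its transitions are $\delta$-transitions, with at least one for each ordered pair of states that $\delta$ connects.

An observer always exists. We say that *observers are computable over $W$* if an algorithm produces one from every automaton over $W$.

### 3.2 The definitions of detectability and opacity

A *run* is an infinite path from $Q_0$. It has an estimate sequence $X_0,X_1,\dots$, which is finite if its observation is finite. A run is *$k$-detected* if every term $X_n$ with $n\ge k$ is a singleton. It is *$k$-periodically detected* if for every term $X_n$ there is a singleton term $X_{n'}$ with $n\le n'<n+k$.

**Definition 2.** The automaton $\mathcal A$ satisfies

- **SD** (**SPD**) if, for some $k$, every run is $k$-detected ($k$-periodically detected);
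- **WD** (**WPD**) if it has no run or, for some $k$, some run is $k$-detected ($k$-periodically detected);
- **$\omega$-WD** if some run with an infinite observation is $k$-detected for some $k$;
- **CSO** for a given set $Q_S\subseteq Q$ if no nonempty estimate $\mathcal M(\gamma)$ is contained in $Q_S$.

### 3.3 Conditions for decidability

**Theorem 1.** *Let $W$ be a finitely generated submonoid of a group. Each of WPD, $\omega$-WD and CSO is decidable over $W$ if and only if inclusion of rational subsets of $W$ is decidable.*

*Proof.* "if": Form a graph on the pairs $(p,X)$ with $p\in X\subseteq Q$. The pairs $(p,X_0)$ are initial. Draw an edge $(p,X)\to(q,X')$ if, for some $\sigma$,
$$R(p,\sigma,q)\not\subseteq\bigcup_{p'\in X,\ q'\notin X'}R(p',\sigma,q').$$
This says that $\delta(X,\sigma,g)\subseteq X'$ for some $g\in R(p,\sigma,q)$. The graph is computable by hypothesis.

A path of $\mathcal A$ from $Q_0$, together with its estimates, gives a walk from an initial pair. Conversely, such a walk $(p_n,Y_n)_n$ gives a path through the states $p_n$. Its estimates satisfy $p_n\in X_n\subseteq Y_n$, because $\delta$ is monotone in $X$. Call a pair $(p,\{p\})$ *certain*. Then:

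- CSO fails exactly when some $(p,X)$ with $X\subseteq Q_S$ is reachable.
- $\omega$-WD holds exactly when a cycle of certain pairs is reachable.
- WPD holds exactly when there is no run, or a reachable cycle contains a certain pair, or an infinite unobservable path starts at the state of a reachable certain pair.

All of these conditions can be checked.

"only if": We follow the pattern of the reductions from language problems in [1, 6]. Let $R_1,R_2$ be rational sets, which we may assume nonempty. Take the disjoint union of trim automata for them, keeping all initial states. Make every transition unobservable, with its letter as its weight.

Add states $s_1,s_2$ and the following observable transitions, all with one label $\sigma$ and one arbitrary weight $o\in W$:

- from each final state for $R_1$ to $s_1$;
- from each final state for $R_2$ to both $s_1$ and $s_2$;
- a self-loop at each of $s_1$ and $s_2$.

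Runs exist, and $|X_0|\ge2$. The nonempty finite observations are $(\sigma,go)\cdots(\sigma,go^n)$ with $g\in R_1\cup R_2$. The corresponding estimate is $\{s_1\}$ if $g\notin R_2$, and $\{s_1,s_2\}$ otherwise. Hence WPD, $\omega$-WD and the failure of CSO for $\{s_1\}$ are each equivalent to $R_1\not\subseteq R_2$. ∎

The next result is the detector argument of [1, 3], stated in terms of rational sets.

**Theorem 2.** *Let $W$ be a finitely generated submonoid of a group. If disjointness of two rational subsets of $W$ is decidable, then SD, SPD and WD are decidable over $W$.*

*Proof.* Form a graph on the subsets of $Q$ of size one or two, with the subsets of $X_0$ initial. Draw $Y\to Y'$ if $Y'\subseteq\delta(Y,\sigma,g)$ for some $\sigma,g$. The edges are found by testing intersections $R(p,\sigma,q)\cap R(p',\sigma,q')$.

A walk $Y_0,Y_1,\dots$ from an initial vertex gives an observation with $Y_i\subseteq X_i$. If the walk is infinite, König's lemma gives a run with this observation. Conversely, take estimates $X_0,\dots,X_n$ and a vertex $Y_n\subseteq X_n$. Choosing predecessors backwards gives a walk with $Y_i\subseteq X_i$ and $|Y_i|=\min(2,|X_i|)$ for $i<n$.

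Thus SD fails exactly when arbitrarily long walks from initial vertices end in a two-element set containing the start of an infinite path. SPD fails exactly when a cycle of two-element sets is reachable, or a reachable two-element set contains the start of an infinite unobservable path.

For WD, delete the unreachable states. If an unobservable cycle remains, WD holds. Otherwise WD holds exactly when there is no run or $\omega$-WD holds. In this case all sets $R(p,\sigma,q)$ are finite, and equality of elements is decidable, so the graph in the proof of Theorem 1 is computable. ∎

### 3.4 Encoding Diophantine systems in sums of parabolas

For $\kappa\in\mathbb N$ and integers $\beta\le\beta'$, define the *strip*
$$P(\kappa,\beta,\beta')=\{(d,\kappa d^2+e): d\in\mathbb N,\ e\in[\beta d,\beta'd]\}.$$
A *parabolic set* is a finite union of sets $\{(b_0,c_0)\}+P_1+\dots+P_r$, where $(b_0,c_0)\in\mathbb N\times\mathbb Z$ and the $P_i$ are strips. Parabolic sets are closed under finite unions and sums.

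We will store arbitrarily many unknowns $v_1,\dots,v_m$ in a single point $(b,c)$, as the remainders of iterated square roots:
$$c=\tau_1d_1^2+v_1,\qquad d_1=\tau_2d_2^2+v_2,\qquad\dots,\qquad b=d_1+\dots+d_m+N.$$
A positive combination of the quadratic equations expresses $c$ as a sum of quadratics in the separate $d_j$, plus a linear form in the $v_j$. So parabolic sets can test linear forms in the unknowns. The difficulty is that each test chooses its own $d_j$. Lemma 9 shows that, for suitable points, the same choice is forced on all tests.

#### 3.4.1 A normal form

A *system* is a finite list of conditions on $v\in\mathbb Z^m$ and $N\in\mathbb N$, where $m\ge2$. Each condition has its own affine form
$$\Lambda=\alpha_0+\alpha_1v_1+\dots+\alpha_mv_m,\qquad \alpha_j\in\mathbb Z,\quad\alpha_1=1,\quad\alpha_2,\dots,\alpha_m\ge1,\tag{2}$$
and is of one of four types:

- **(C1)** $\Lambda\le\varphi(N)$, where $\varphi(N)$ is $0$, $N$ or $N^2$;
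- **(C2)** $\Lambda\ge\varphi(N)$, where $\varphi(N)$ is $0$ or $N$;
- **(C3)** $\Lambda\notin[w^2,\,w^2+2w]$ for all $w\in[0,N-1]$;
- **(C4)** $\Lambda\notin[w^2+2w+2,\,w^2+4w+3]$ for all $w\in[0,N-1]$.

Recovering multiplication from the predicate "is a square" is an idea of Büchi (see [19]). Here the large parameter $N$ makes it elementary.

**Lemma 6.** *Solvability is undecidable for systems all of whose solutions have $N\ge1$.*

*Proof.* First allow arbitrary integer affine forms. Types (C1) and (C2) express linear equations and inequalities, and provide an unknown $\nu$ equal to $N$. Require $\nu\ge1$. Given $0\le\Lambda\le N^2$, type (C3) says that $\Lambda=N^2$, and type (C4) says that $\Lambda$ is a square. In particular, we have an unknown $U$ equal to $N^2$.

Take an instance of Lemma 1. Keep its linear equations and require its unknowns to be nonnegative. For each equation $\xi\eta=\zeta$ and each $V\in\{\xi,\eta,\xi+\eta\}$, introduce an unknown $s_V$ and put $s'_V=s_V-2(\nu-V)+1$. Require that $V<\nu$, that $4s'_V\ge U$, and that $s_V$ and $s'_V$ are squares in $[0,N^2]$.

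Write $s'_V=w^2$ with $w\ge0$. Then $2w\ge N$, so
$$0<s_V-s'_V<2N<(w+2)^2-w^2.$$
Hence $s_V=(w+1)^2$, which gives $w+1=N-V$ and $s_V=(N-V)^2$. Conversely, this value meets the requirements whenever $N\ge2V+2$. We may therefore replace $\xi\eta=\zeta$ by the linear equation
$$2\zeta=s_{\xi+\eta}+U-s_\xi-s_\eta$$
without changing solvability.

To obtain (2), name the unknowns $v_2,\dots,v_{m-1}$. Add $v_1$ and $v_m$, together with the equations
$$v_1+(v_2+\dots+v_m)=0,\qquad v_1+2(v_2+\dots+v_m)=0.$$
They determine $v_1$ and $v_m$, and they force $v_1+J(v_2+\dots+v_m)=0$ for every $J$. Add this expression, with $J$ large, to all the other forms. ∎

#### 3.4.2 Expansions and faults

Fix a system as in Lemma 6. Let $\mathcal F$ be the set of its coefficient vectors $\alpha=(\alpha_1,\dots,\alpha_m)$, and let $\bar\alpha$ be their largest entry. Put
$$\tau_j=(6\bar\alpha)^{m+1-j}\qquad(1\le j\le m+1).$$

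Let $(b,c)\in\mathbb N\times\mathbb Z$ and $0\le k\le m$. A *$k$-expansion* of $(b,c)$ is a tuple $(d_1,\dots,d_k)\in\mathbb N^k$ with sum at most $b$. For such a tuple, put $d_0=c$ and define
$$h_j=b-d_1-\dots-d_j,\qquad v_j=d_{j-1}-\tau_jd_j^2,\qquad T^\alpha_j=\sum_{i=1}^j\alpha_iv_i .$$
Since $\alpha_1=1$, for $k\ge1$ we have the identity
$$c=\sum_{j=1}^{k-1}\bigl(\alpha_j\tau_jd_j^2-\alpha_{j+1}d_j\bigr)+\alpha_k\tau_kd_k^2+T^\alpha_k.\tag{3}$$

Abbreviate $T=T_k^\alpha$, $d=d_k$, $h=h_k$, and put $\rho=(\alpha_k\tau_k+1)(d+1)+h$. For $1\le k<m$, a $k$-expansion is *faulty* if one of the following holds for some $\alpha\in\mathcal F$:

- **(F1)** $T-h\in[1,\rho]$ or $-T-h\in[1,\rho]$;
- **(F2)** $T+d-\tau_{k+1}h^2\in[1,\,d+h+1]$.

An $m$-expansion is *faulty* if one of the following holds for some condition of the system, whose form is then $\Lambda=\alpha_0+T$:

- **(F3)** the type is (C1), and $\Lambda-\varphi(h)\in[1,\,\rho+|\alpha_0|]$;
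- **(F4)** the type is (C2), and $\varphi(h)-\Lambda\in[1,\,\rho+h+|\alpha_0|]$;
- **(F5)** the type is (C3) or (C4), and the condition fails for $N=h$.

Let $S$ be the set of points $(b,c)$ that have a faulty expansion.

**Lemma 7.** *Count the two alternatives in (F1) as separate faults. Each fault can be written as*
$$T=e+t\quad\text{for some } e\in[\beta d,\beta'd]\text{ and some }t\text{ with }(h,t)\in Y,\tag{4}$$
*where $|\beta|,|\beta'|\le\alpha_k\tau_k+1$, the set $Y$ is parabolic, and there is a constant $C$ with*
$$-C(h+1)\le t\le\tau_{k+1}h^2+C(h+1)\qquad\text{for all }(h,t)\in Y.$$
*The set $S$ is effectively parabolic.*

*Proof.* Each interval in (F1)–(F4) splits as
$$[1,\ n_1d+n_2h+n_3]=[0,n_1d]+[0,n_2h]+[1,n_3],$$
with constants $n_1,n_2,n_3\ge1$. Solve for $T$ and collect the terms involving $d$ in $e$. The range of $e$ is $[-d,0]$ for (F2), and $\pm[0,(\alpha_k\tau_k+1)d]$ in the other cases. The remaining terms describe finitely many translates of one strip in $h$. Its quadratic coefficient is $0$ or $\tau_{k+1}$; recall that $\tau_{m+1}=1$.

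For (F5) take $\beta=\beta'=0$. The inequality $w<h$ means that $h=w+w'+1$ for some $w'\in\mathbb N$. So for types (C3) and (C4), respectively, we take
$$Y=P(1,0,2)+P(0,0,0)+\{(1,-\alpha_0)\},$$
$$Y=P(1,2,4)+P(0,0,0)+\{(1,2-\alpha_0),(1,3-\alpha_0)\}.$$
The bounds on $t$ hold in every case.

By (3), the points having an expansion with fault (4) form the set
$$\sum_{j=1}^{k-1}P(\alpha_j\tau_j,-\alpha_{j+1},-\alpha_{j+1})+P(\alpha_k\tau_k,\beta,\beta')+Y.$$
There are finitely many faults, so $S$ is parabolic. ∎

#### 3.4.3 From an uncovered point to a solution

**Lemma 8.** *If $b\in\mathbb N$, $0\le c\le\tau_1b^2$ and $(b,c)\notin S$, then the system has a solution.*

*Proof.* No expansion of $(b,c)$ is faulty. We construct $d_1,\dots,d_m$ successively, maintaining for $k<m$ the inequalities
$$|T_k^\alpha|\le h_k\quad(\alpha\in\mathcal F),\qquad 0\le d_k\le\tau_{k+1}h_k^2+h_k.\tag{5}$$
They hold for $k=0$. Assume they hold for $k-1$.

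If $d_{k-1}\ge\tau_kh_{k-1}^2$, take $d_k=h_{k-1}$. Then $0\le v_k\le d_k$. Otherwise $\tau_kr^2\le d_{k-1}<\tau_k(r+1)^2$ for some $r\in[0,h_{k-1}-1]$. Take $d_k\in\{r,r+1\}$ minimizing $|v_k|$, so that $|v_k|\le\tau_k(2r+1)/2$.

In both cases $d_k\le h_{k-1}$ and $|v_k|\le\tau_k(d_k+1)$. Since $h_{k-1}=d_k+h_k$, every $\alpha\in\mathcal F$ satisfies
$$|T_k^\alpha|\le h_{k-1}+\alpha_k\tau_k(d_k+1)\le\rho.\tag{6}$$

Let $k<m$. By (6) and the absence of (F1), we have $|T_k^\alpha|\le h_k$. So $T_k^\alpha+d_k-\tau_{k+1}h_k^2$ is at most $d_k+h_k$. By the absence of (F2) it is at most $0$. This proves (5) for $k$.

For $k=m$, put $N=h_m$. By (6), a violated condition of type (C1) or (C2) would cause fault (F3) or (F4). Any other violated condition would cause (F5). Hence $(v,N)$ is a solution. ∎

#### 3.4.4 From a solution to uncovered points

**Lemma 9.** *If the system has a solution, then there is a sequence of points $(b,c)\in\mathbb N^2\setminus S$ along which*
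$$b\to\infty,\qquad c/b^2\to\tau_1,\qquad(\tau_1b^2-c)/b\to\infty.$$

*Proof.* Fix a solution $(v,N)$, so that $N\ge1$. For large $n$, define
$$d_m=n,\qquad d_{j-1}=\tau_jd_j^2+v_j\quad(j=m,\dots,1),\qquad c=d_0,\qquad b=d_1+\dots+d_m+N.$$
We call the tuples $(d_1,\dots,d_k)$ the *intended* expansions of $(b,c)$. They have the given $v_j$ as remainders and satisfy $h_m=N$. In particular, their values $T_k^\alpha$ do not depend on $n$.

All limits below are for $n\to\infty$, and constants depend only on the system and the solution. We have $h_j\sim d_{j+1}$ for $j<m$. Hence, for $1\le j\le m$,
$$d_j\to\infty,\qquad h_j=o(d_j),\qquad\tau_{j+1}h_j^2\le(1+o(1))\,d_j.\tag{7}$$
The three limits in the lemma follow from $b=d_1+h_1$, $c=\tau_1d_1^2+v_1$ and $h_1\to\infty$. It remains to show that $(b,c)\notin S$ for large $n$.

*The intended expansions are not faulty.* Fault (F1) is excluded because $h_k\to\infty$ for $k<m$. For such $k$ we also have $h_k\ge d_{k+1}+1$, and so
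$$T_k^\alpha+d_k-\tau_{k+1}h_k^2=T_k^\alpha+v_{k+1}-\tau_{k+1}(h_k^2-d_{k+1}^2)\to-\infty.$$
This excludes (F2). Faults (F3)–(F5) are excluded because $(v,N)$ is a solution.

*No other expansion is faulty.* Suppose that another expansion $(d'_1,\dots,d'_k)$ has a fault with vector $\alpha$. We mark its quantities by primes and omit the superscript $\alpha$. Let $j\le k$ be the first index with $d'_j\ne d_j$, and put $\lambda=\alpha_j\tau_j$. Applying (3) at level $j$ to both expansions gives
$$d_j+h_j=d'_j+h'_j,\qquad\lambda d_j^2+T_j=\lambda (d'_j)^2+T'_j.\tag{8}$$

We claim that, for a constant $C'$,
$$-(\lambda+1)d'_j-C'(h'_j+1)\ \le\ T'_j\ \le\ (\lambda+1)d'_j+\bar\alpha\tau_{j+1}(h'_j)^2+C'(h'_j+1).\tag{9}$$
For $j=k$ this follows directly from Lemma 7. For $j<k$, comparing (3) at levels $j$ and $k$ gives
$$T'_j=-\sum_{i=j}^{k-1}\alpha_{i+1}d'_i+\sum_{i=j+1}^{k}\alpha_i\tau_i(d'_i)^2+T'_k.$$
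Bound $T'_k$ by Lemma 7. The coefficient of $d'_j$ has absolute value $\alpha_{j+1}\le\lambda$. The other variables $d'_{j+1},\dots,d'_k,h'_k$ are nonnegative and sum to $h'_j$. In the resulting bounds, their squares have coefficients between $0$ and $\bar\alpha\tau_{j+1}$. This proves (9).

*Case 1: $d'_j>d_j$.* Then $d'_j\le d_j+h_j$ and $h'_j\le h_j$. By (7), (8) and the lower bound in (9),
$$2\lambda d_j\le\lambda\bigl((d'_j)^2-d_j^2\bigr)=T_j-T'_j\le(\lambda+1+o(1))\,d_j.$$
Since $\lambda\ge6$, this is impossible for large $n$.

*Case 2: $d'_j=d_j-r$ with $1\le r\le d_j$.* Then $h'_j=h_j+r$. By (8) and the upper bound in (9), there is a constant $C''$ with
$$\lambda r(2d_j-r)=T'_j-T_j\le(\lambda+1)d_j+2\bar\alpha\tau_{j+1}(h_j^2+r^2)+C''(h_j+r).$$
Divide by $rd_j$ and use (7). Uniformly in $r$, we obtain
$$2\lambda\le\lambda\Bigl(\frac r{d_j}+\frac1r\Bigr)+1+2\bar\alpha+2\bar\alpha\tau_{j+1}+o(1).$$
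By convexity, $r/d_j+1/r\le1+1/d_j$ for $1\le r\le d_j$. Hence $\lambda\le1+4\bar\alpha\tau_{j+1}+o(1)$. For large $n$ this contradicts $\lambda\ge\tau_j=6\bar\alpha\tau_{j+1}$.

There are finitely many faults and indices $j$, so one threshold for $n$ serves for all of them. ∎

### 3.5 Undecidability over the Heisenberg monoid

A periodic train of impulses traces a parabola, and a finite automaton can run several trains at once. We now make this precise.

As in Example 1, the *time* of an occurrence of $y$ is the number of letters $x$ before it. A language $L\subseteq\{x,y\}^*$ *realizes* $Z\subseteq\mathbb N^2$ with constant $K$ if

- $(a,b,c)\in\Psi(L)$ implies $(b,c)\in Z$, and
- $(b,c)\in Z$ and $a\ge K(b+1)$ imply $(a,b,c)\in\Psi(L)$.

**Lemma 10.** *Let $Z$ be built by finite unions and sums from points $(b_0,c_0)\in\mathbb N^2$ with $b_0\ge1$ and strips $P(\kappa,\beta,\beta')$ with $\beta\ge0$. One can compute a regular language realizing $Z$, together with its constant.*

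*Proof.* A point is realized by $y^{b_0-1}x^{c_0}yx^*$. Every strip is a finite union of strips with $\beta'\in\{\beta,\beta+1\}$. These are realized as follows.

| | $\beta'=\beta$ | $\beta'=\beta+1$ |
|---|---|---|
| $\kappa=0$ | $x^\beta y^*x^*$ | $x^\beta y^*xy^*x^*$ |
| $\kappa\ge1$ | $x^{\beta+\kappa}(yx^{2\kappa})^*x^*$ | $x^{\beta+\kappa}\{yx^{2\kappa},\,xyx^{2\kappa-1}\}^*x^*$ |

Indeed, the $i$-th letter $y$ has time $\beta+\kappa(2i-1)$, optionally delayed by one unit in the right column. For $d$ letters $y$, the undelayed times sum to $\kappa d^2+\beta d$, and the delays can have any total in $[0,d]$. The constant $\beta+2\kappa+1$ suffices.

Unions are realized by unions. For a sum, run two automata in parallel, so that both read every $x$ and exactly one reads each $y$. The multiset of times of an accepted word is then the union of two multisets of times with the same $a$, and every such union occurs. Thus the pairs $(b,c)$ add. In both constructions the larger of the two constants suffices. ∎

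**Theorem 3.** *The following problems are undecidable.*

1. *Given a regular language $L\subseteq\{x,y\}^*$, is $\Psi(L)=\mathbb H^+$?*
2. *Given a rational set $R\subseteq\mathbb H$, is $R=\mathbb H$?*

*Proof.* Take a system as in Lemma 6, construct $S$, and put $\tau=\tau_1$.

*Step 1: making the coefficients nonnegative.* For an integer $D\ge\tau$, let $\Phi(b,c)=(b+1,\ c+D(b+1))$, and put
$$Z=\Phi(S)\cup P(0,0,D).$$
The map $\Phi$ sends $\{(b_0,c_0)\}+\sum_iP(\kappa_i,\beta_i,\beta_i')$ to $\{\Phi(b_0,c_0)\}+\sum_iP(\kappa_i,\beta_i+D,\beta_i'+D)$. We choose $D$ so large that Lemma 10 applies to $Z$. The set $Z$ has two properties.

**(A)** If the system is unsolvable, then $Z$ contains every $(b,c)$ with $b\ge1$ and $0\le c\le\tau b(b-1)$. Indeed, either $c\le Db$, or $0\le c-Db\le\tau(b-1)^2$ and Lemma 8 gives $(b-1,c-Db)\in S$.

**(B)** If the system is solvable, then some $(b,c)\in\mathbb N^2\setminus Z$ satisfies $b^2<c<\tau b(b-1)$. To see this, apply the injective map $\Phi$ to a sufficiently late point of the sequence in Lemma 9.

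Let $L_0$ realize $Z$. Choose $K\ge2\tau$ so that $(a,b,c)\in\Psi(L_0)$ whenever $(b,c)\in Z$, $b\ge1$ and $a\ge Kb$.

*Step 2: three auxiliary languages.* For $r\ge1$, put
$$B_r=\{y,xy,\dots,x^ry\}^*x^*,\qquad s_r(a,b)=\sum_{i=1}^b\min(ri,a).$$
An element $(a,b,c)\in\mathbb H^+$ lies in $\Psi(B_r)$ exactly when $c\le s_r(a,b)$. The largest value is attained by the times $\min(ri,a)$. Any positive value can be lowered by one, by decreasing the first occurrence of the largest time.

Let $L_1=B_1$, let $L_2$ be the reversal of $B_{K^2}$, and let $L_3=x^*y(x^{2\tau}x^*y)^*x^*$. For $(a,b,c)\in\mathbb H^+$, we have
$$\begin{aligned}
(a,b,c)\in\Psi(L_1)&\iff c\le s_1(a,b),\\
(a,b,c)\in\Psi(L_2)&\iff c\ge ab-s_{K^2}(a,b),\\
(a,b,c)\in\Psi(L_3)&\iff b\ge1\ \text{ and }\ \tau b(b-1)\le c\le ab-\tau b(b-1).
\end{aligned}$$
The second line holds because reversal replaces $c$ by $ab-c$. For the third, subtract $2\tau(i-1)$ from the $i$-th time. This leaves an arbitrary nondecreasing sequence in $[0,a-2\tau(b-1)]$.

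Put $L=L_0\cup L_1\cup L_2\cup L_3$.

*Step 3: if the system is unsolvable, then $\Psi(L)=\mathbb H^+$.* Let $(a,b,c)\in\mathbb H^+$. If $b=0$, it is covered by $L_1$.

If $a\le Kb$, then $\min(a,b)\ge a/K$, and so
$$ab-s_{K^2}(a,b)=\sum_{i=1}^b\max(0,a-K^2i)\le\frac{a^2}{2K^2}\le\frac{\min(a,b)^2}{2}\le s_1(a,b).$$
Hence $L_1$ or $L_2$ covers the element.

Finally, let $b\ge1$ and $a>Kb$. Then $s_{K^2}(a,b)\ge\sum_{i=1}^bKi\ge\tau b(b-1)$. So $L_2\cup L_3$ covers the element if $c\ge\tau b(b-1)$. Otherwise $L_0$ covers it, by (A).

*Step 4: if the system is solvable, then $\Psi(L)\ne\mathbb H^+$.* Take $(b,c)$ from (B). No element $(a,b,c)$ is covered by $L_0$ or $L_3$. Since $s_r(a,b)\le rb^2$, none is covered by $L_1$, and for large $a$ it is not covered by $L_2$ either. For large $a$ it lies in $\mathbb H^+$. This proves part 1.

*Step 5: the group.* Let
$$R=\Psi(L_0\cup L_3)\langle x\rangle\ \cup\ \langle z\rangle(y^{-1})^*\langle x\rangle\ \cup\ z^{-1}(z^{-1})^*y^*\langle x\rangle,$$
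where angle brackets denote cyclic subgroups. This set is rational. It contains $(a,b,c)$ exactly when $(b,c)\in Z$, or $c\ge\tau b(b-1)$, or $b\le0$, or $c<0$. By (A) and (B), $R=\mathbb H$ exactly when the system is unsolvable. ∎

**Theorem 4.** *Over each of $\mathbb H^+$ and $\mathbb H$, the properties SD, SPD and WD are decidable, the properties WPD, $\omega$-WD and CSO are undecidable, and observers are not computable. The negative statements hold already for deadlock-free automata with one output label and all weights in $\{x,yx\}$.*

*Proof.* Two rational sets $R,R'$ meet exactly when $1\in R(R')^{-1}$, and this set is rational in $\mathbb H$. So Lemma 3 and Theorem 2 give the positive statements.

The automorphism $x\mapsto x$, $y\mapsto yx$ of $\mathbb H$, together with Theorem 3, shows that inclusion is undecidable for rational sets given by automata over $\{x,yx\}$. Apply the reduction of Theorem 1 with $o=x$. The resulting automata have the stated form. Finally, CSO can be read off an observer, so observers are not computable. ∎

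In the terms of Example 1, every transition of these automata lasts one time unit and either does or does not begin with an impulse.

### 3.6 Classification of the weight monoids

**Lemma 11.** *Let a finitely generated monoid $M$ generate a group $G$ that is virtually nilpotent but not virtually abelian. Then some embedding $\mathbb H\to G$ maps $\mathbb H^+$ into $M$.*

*Proof.* We first recall the usual Ore argument. Let $u,v\in M$. Since $G$ has polynomial growth, two different words of equal length in the letters $u,v$ have the same value. Cancelling their longest common suffix gives $pu=qv$ with $p,q\in M$, so $uv^{-1}=p^{-1}q$. Therefore $M^{-1}M$ is a subgroup, and it equals $G$.

Choose a torsion-free nilpotent normal subgroup $G_0$ of finite index $e$ in $G$, and put $M_0=M\cap G_0$. If $u,v\in M$ and $u^{-1}v\in G_0$, then both $u^e$ and $u^{e-1}v$ lie in $M_0$. Hence $G_0=M_0^{-1}M_0$.

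The group $G_0$ is not abelian, so its second center contains a noncentral element $w$. Write $w=u^{-1}v$ with $u,v\in M_0$. Since $M_0$ generates $G_0$, some $t\in M_0$ does not commute with $w$. Replacing $(u,v)$ by $(tu,tv)$ if necessary, we may assume that $u$ does not commute with $w$.

The commutator of $u$ and $v=uw$ is then nontrivial and central in $G_0$, and it has infinite order. So $x\mapsto u$, $y\mapsto v$ defines a homomorphism $\mathbb H\to G_0$ that is injective on the center of $\mathbb H$. Every nontrivial normal subgroup of $\mathbb H$ meets that center nontrivially, so the homomorphism is injective. ∎

**Theorem 5.** *Let $M$ be a finitely generated submonoid of a group, and let $G$ be the group it generates. Assume that either*

- *(a) $G$ is virtually nilpotent and $W=M$, or*
- *(b) $G\le GL_n(F)$ for a field $F$, and $W=M\times(\mathbb N,+)$.*

*Then the following are equivalent:*

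1. *$G$ is virtually abelian;*
2. *observers are computable over $W$;*
3. *WPD is decidable over $W$;*
4. *$\omega$-WD is decidable over $W$;*
5. *CSO is decidable over $W$.*

*When they hold, SD, SPD and WD are decidable over $W$ as well.*

*Proof.* Assume 1. Then $W$ embeds in the finitely generated virtually abelian group $G\times\mathbb Z$. For sets $X,X'\subseteq Q$ with $X'\neq\emptyset$, the elements $g$ with $\delta(X,\sigma,g)=X'$ form a Boolean combination of the sets $R(p,\sigma,q)$. By Lemma 2 we can test it for emptiness and, if it is nonempty, find an element by enumeration. This proves 2. Lemma 2 and Theorem 2 also give the last assertion.

Statement 2 implies 5. By Theorem 1, each of 3, 4 and 5 is equivalent to the decidability of inclusion for rational subsets of $W$. It remains to show that inclusion is undecidable when 1 fails.

If $G$ is virtually nilpotent, then $W$ contains $\mathbb H^+$ by Lemma 11, and Theorem 3 applies. Otherwise we are in case (b). Then $W$ contains $\{0,1\}^*\times\mathbb N$ by Lemma 5, and Lemma 4 applies. ∎

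**Remark 1.** A finitely generated cancellative monoid of polynomial growth has a virtually nilpotent group of fractions [20]. So case (a) covers all such monoids. In case (b) the clock cannot be omitted. The matrix group $BS(1,2)$ is not virtually abelian, but emptiness of Boolean combinations of its rational subsets is decidable [8], so observers over it are computable.

**Corollary 1.** *In a finitely generated virtually nilpotent group $G$, each of universality, equality and inclusion of rational subsets is decidable if and only if $G$ is virtually abelian.*

*Proof.* Lemma 2 gives decidability in the virtually abelian case. Otherwise take $\mathbb H\le G_0\le G$ as in the proof of Lemma 11. Since $G_0$ is finitely generated and nilpotent, there is a chain $\mathbb H=H_0\trianglelefteq\dots\trianglelefteq H_r=G_0$ of finitely generated groups with cyclic factors.

Each difference $H_{i+1}\setminus H_i$ is either a finite union of cosets of $H_i$ or a set $\{t^n:n\ne0\}H_i$. Likewise $G\setminus G_0$ is a finite union of cosets of $G_0$. So $G\setminus\mathbb H$ is rational. For $R\subseteq\mathbb H$, we have $R=\mathbb H$ exactly when $R\cup(G\setminus\mathbb H)=G$. By Theorem 3 universality is undecidable, and hence so are equality and inclusion. ∎

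### 3.7 An illustrative example

**Example 2 (a vehicle in the plane).** A vehicle has finitely many maneuvers, each an orientation-preserving rigid motion. Let $M$ be the monoid they generate. Weights in $M\times\mathbb N$ record position, heading and time. We claim that observers are computable exactly when all turning angles are rational multiples of $\pi$, or all maneuvers fix a common point.

In the first case the translations have finite index in the generated group, and in the second the group is abelian. Otherwise some maneuver $r$ is a rotation of infinite order, and another maneuver moves its center. Their commutator is a nontrivial translation $t$. No positive power of $t$ commutes with a positive power of $r$, so the group is not virtually abelian. Theorem 5(b) now gives the claim.

## 4 Conclusion

Among finitely generated monoids of invertible matrices with a clock, the observer construction of [1] can be made effective exactly when the generated group is virtually abelian. For finitely generated cancellative monoids of polynomial growth, the same holds without a clock. The construction fails already for one double integrator, where every individual state estimate is computable and both strong notions of detectability are decidable.

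We have not classified matrix monoids of exponential growth without a clock, the strong notions over general matrix monoids, or monoids that do not embed in groups. Our reduction also uses exact measurements, and we leave the case of noisy measurements open.
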